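# CONJUGATE FUNCTIONS AND THE MEAN SENSITIVITY OF SYMMETRIC DUAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Dantzig, Eisenberg and Cottle [6] attached to a function $K(x,y)$, convex in $x\in R^n$ and concave in $y\in R^m$, the pair of programs

$$
\begin{array}{ll}
\text{Primal} & \text{Dual}\\
\text{Min. } K-y\cdot\nabla_yK\qquad & \text{Max. } K-x\cdot\nabla_xK\\
\nabla_yK\le 0,\ x\ge0,\ y\ge0\qquad & \nabla_xK\ge 0,\ x\ge0,\ y\ge0 .
\end{array}\tag{1.1}
$$

A point is feasible for both, with equal objective values, exactly when it is a saddle point of $K$ on the orthants. Whinston [21] used conjugate functions to study this pair without strict convexity, so as to include linear programming. He went on to general convex strategy sets and to nondifferentiable $K$.¹

We ask how much of the sensitivity theory of linear programming survives in that generality. Let $X\subset R^n$ and $Y\subset R^m$ be nonempty closed convex sets. Throughout, a *payoff* is a continuous function on $X\times Y$ which is convex in $x$ and concave in $y$. We study the saddle points $(x(u,v),y(u,v))$ of

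$$
K(x,y)-u\cdot x+v\cdot y ,\qquad x\in X,\ y\in Y. \tag{1.2}
$$

When $K$ is a Lagrangian, $u$ changes the costs and $v$ changes the right-hand sides.

The solution of a linear program jumps as the costs vary. It is Lipschitz in the right-hand side, but with a constant that depends on the matrix and may be arbitrarily large [10]. For nonlinear programs the usual differentiability theorems need constraint qualifications and second-order conditions [4]. Such regularity holds for almost all $(u,v)$ if the data are sufficiently smooth [18] or semialgebraic [7], with no bound that is uniform in $K$. For general $K$ the solution is a monotone function of $(u,v)$ and so has locally bounded variation [2]. This still allows jumps and Cantor parts.

We prove a bound that does not involve $K$ at all. For a compact convex set $X$ put

$$
h_X(u)=\max_{x\in X}u\cdot x,\qquad w(X)=E\,h_X(g),
$$

where $g$ is a standard normal vector. The number $w(X)$ is the Gaussian width. It is at most $\sqrt n$ for the unit ball and at most $\sqrt{2\log n}$ for the probability simplex. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

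Suppose that $X$ and $Y$ are compact. Let $u$ and $v$ be independent normal vectors with arbitrary means and with covariances $\sigma^2I$ and $\tau^2I$, where $\sigma,\tau>0$. Our main theorem says that $x$ has a weak derivative with respect to $v$, and that

$$
E\,\Big|\frac{\partial x}{\partial v}\Big|^2\ \le\ \frac{w(X)\,w(Y)}{\sigma\tau}\qquad\text{for every payoff }K. \tag{1.3}
$$

The constant is the best possible for every pair $X,Y$. Unless one of the sets is a point, no higher moment has a bound independent of $K$.

Section 2 proves (1.3) and a tail bound for each singular value of $\partial x/\partial v$. It also shows that, in the mean over $(u,v)$, the solution is a Lipschitz function of the payoff itself. Section 3 gives the local form that applies to unbounded sets, and hence to (1.1). Section 4 proves sharpness. Section 5 removes the randomness from $v$: for almost every $u$, the set of optimal $x$ has dimension less than $m/2$ at *every* $v$ for which a saddle point exists. This threshold is also sharp.

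We record the facts about conjugate functions that will be used. For compact $X$ and $Y$ define

$$
V(u,v)=\max_{x\in X}\min_{y\in Y}\,[\,u\cdot x-v\cdot y-K(x,y)\,].
$$

A correspondence $T$ is *monotone* if, whenever $(x,y)\in T(u,v)$ and $(\bar x,\bar y)\in T(\bar u,\bar v)$,

$$
(x-\bar x)\cdot(u-\bar u)+(y-\bar y)\cdot(v-\bar v)\ge0 .\tag{1.4}
$$

Adding the saddle inequalities shows that the saddle points of (1.2) form a monotone correspondence, whether or not $X$ and $Y$ are compact.

**Theorem 1.1** (see [14, §§35–37]). *For compact $X,Y$ the function $V$ is Lipschitz, convex in $u$ and concave in $v$. The set of saddle points of (1.2) is $\partial_uV\times\partial_v(-V)$. Hence for almost every $(u,v)$ the saddle point is unique, and*

$$
x=\nabla_uV,\qquad y=-\nabla_vV .
$$

The idea behind (1.3) is easiest to see when $n=m=1$ and $V$ is smooth. Then $x_u\ge0$, $y_v\ge0$ and $y_u=-x_v$. So the Jacobian of $(u,v)\mapsto(x,y)$ is

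$$
x_uy_v+x_v^2\ \ge\ x_v^2 .
$$

A monotone map covers almost no point twice, so $\iint x_v^2$ is at most the area of $X\times Y$. This much is the area formula for monotone maps of Alberti and Ambrosio [2]. Applied to each pair of coordinates, it bounds the left side of (1.3) for two simplices by a multiple of $nm$. The correct order is $\sqrt{\log n\log m}$. To obtain it we integrate by parts once for each player.

---
¹ We do not use Theorem 2.2 of [21], which needs a stronger qualification than the one stated there. For $K=-x+y(x-1)_+^3$, both constraint sets in (1.1) have interior points and the primal attains the value $-1$. Every dual feasible point has value less than $-1$.

## 2. SYMMETRIC SENSITIVITY THEOREMS

In this section $X$ and $Y$ are compact, $u$ and $v$ are distributed as in (1.3), and

$$
\kappa=\big(w(X)\,w(Y)/\sigma\tau\big)^{1/2}.
$$

**Lemma 2.1.** *Let $u,v$ be independent and standard normal. Let $x(u,v)\in X$ and $y(u,v)\in Y$ be smooth maps with bounded first and second derivatives. Suppose that $d_1=\operatorname{div}_ux\ge0$ and $d_2=\operatorname{div}_vy\ge0$. Then*

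$$
E\Big[d_1d_2-\sum_{i,j}\frac{\partial x_i}{\partial v_j}\frac{\partial y_j}{\partial u_i}\Big]\le w(X)\,w(Y). \tag{2.1}
$$

**Proof.** Put $f_1=u\cdot x$ and $f_2=v\cdot y$. Integration by parts against the normal density, first in $u$ and then in $v$, gives

$$
E[(f_1-d_1)(f_2-d_2)]
=\sum_iE\Big[x_i\Big(v\cdot\frac{\partial y}{\partial u_i}-\operatorname{div}_v\frac{\partial y}{\partial u_i}\Big)\Big]
=\sum_{i,j}E\Big[\frac{\partial x_i}{\partial v_j}\frac{\partial y_j}{\partial u_i}\Big].
$$

The left side of (2.1) therefore equals $E[f_1d_2+f_2d_1-f_1f_2]$.

Put $h_1=h_X(u)$ and $h_2=h_Y(v)$, so that $f_1\le h_1$ and $f_2\le h_2$. Since $d_2\ge0$ and $h_1$ does not depend on $v$,

$$
E[f_1d_2]\le E[h_1d_2]=E[h_1f_2].
$$

In the same way $E[f_2d_1]\le E[h_2f_1]$. Finally,

$$
h_1f_2+h_2f_1-f_1f_2=h_1h_2-(h_1-f_1)(h_2-f_2)\le h_1h_2 ,
$$

and $E[h_1h_2]=w(X)w(Y)$ by independence. q. e. d.

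**Theorem 2.1.** *For every payoff on compact $X\times Y$, the distributional derivative $M=\partial x/\partial v$ is a locally square integrable function. It satisfies*

$$
\frac{\partial y}{\partial u}=-M^{T},\qquad E\,|M|^2\le\kappa^2 .
$$

*In particular $x(u,\cdot)\in W^{1,2}_{\rm loc}(R^m)$ for almost every $u$, and $y(\cdot,v)\in W^{1,2}_{\rm loc}(R^n)$ for almost every $v$.*

**Proof.** The means can be absorbed into $K$. Replacing $(x,y,u,v)$ by $(\sigma x,\tau y,u/\sigma,v/\tau)$ multiplies both $M$ and $\kappa$ by $\sigma\tau$. So we may take $u$ and $v$ standard normal.

Let $\rho_\varepsilon$ be a standard mollifier on $R^{n+m}$, and put

$$
V^\varepsilon=V*\rho_\varepsilon,\qquad
x^\varepsilon=\nabla_uV^\varepsilon=x*\rho_\varepsilon,\qquad
y^\varepsilon=-\nabla_vV^\varepsilon=y*\rho_\varepsilon .
$$

The maps $x^\varepsilon,y^\varepsilon$ have bounded derivatives of all orders. They take values in $X$ and $Y$, by convexity of these sets. Since $V^\varepsilon$ is convex in $u$ and concave in $v$,

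$$
\frac{\partial(x^\varepsilon,y^\varepsilon)}{\partial(u,v)}=
\begin{pmatrix}P&M_\varepsilon\\-M_\varepsilon^T&Q\end{pmatrix},\qquad P,Q\ \text{symmetric positive semidefinite}. \tag{2.2}
$$

Lemma 2.1 gives $E[\operatorname{tr}P\operatorname{tr}Q+|M_\varepsilon|^2]\le\kappa^2$.

A subsequence of $M_\varepsilon$ therefore converges weakly in $L^2$ of the normal measure, to a function of norm at most $\kappa$. Since $x^\varepsilon\to x$ in $L^1_{\rm loc}$, that function is $\partial x/\partial v$. The formula for $\partial y/\partial u$ follows from (2.2). The last assertion is the usual slicing property of weak derivatives. q. e. d.

The next theorem shows that $M$ is unlikely to be large in many directions at once. We use the following bound on the Wills functional, which goes back to Tsirelson and McMullen; see [20]. For compact convex $C\subset R^N$,

$$
(2\pi)^{-N/2}\int_{R^N} e^{-\operatorname{dist}(z,C)^2/2}\,dz\le e^{w(C)} . \tag{2.3}
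$$

**Theorem 2.2.** *Under the hypotheses of Theorem 2.1, for all $\lambda>0$,*

$$
E\det(I+\lambda^2MM^T)\le e^{2\lambda\kappa}.
$$

*Consequently the $k$-th largest singular value of $M$ satisfies, for all $\theta>0$,*

$$
\Pr[\,s_k(M)\ge\theta\,]\le\Big(\frac{e\kappa}{k\theta}\Big)^{2k}.
$$

**Proof.** Normalize as before. If $\kappa=0$ then $M=0$, so assume $\kappa>0$. Choose $s,t>0$ with $s\,w(X)=t\,w(Y)=\lambda\kappa$. Then $st=\lambda^2$. Put

$$
\Phi(u,v)=(u+sx^\varepsilon,\ v+ty^\varepsilon).
$$

If $\Phi$ takes the same value at two points, their differences satisfy $\Delta u=-s\Delta x^\varepsilon$ and $\Delta v=-t\Delta y^\varepsilon$. Inequality (1.4) is preserved by mollification, and it forces these differences to vanish. So $\Phi$ is injective.

By (2.2) and the Schur complement formula,

$$
\begin{aligned}
\det D\Phi&=\det(I+sP)\,\det\big(I+tQ+st\,M_\varepsilon^T(I+sP)^{-1}M_\varepsilon\big)\\
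&\ge\det(I+sP)\,\det\big(I+st\,M_\varepsilon^T(I+sP)^{-1}M_\varepsilon\big)\\
&=\det(I+sP+st\,M_\varepsilon M_\varepsilon^T)\ \ge\ \det(I+\lambda^2M_\varepsilon M_\varepsilon^T).
\end{aligned}
$$

Let $C=sX\times tY$, so that $w(C)=2\lambda\kappa$. We have $|(u,v)|\ge\operatorname{dist}(\Phi(u,v),C)$. The change of variables $z=\Phi(u,v)$ and (2.3) now give $E\det D\Phi\le e^{2\lambda\kappa}$. Since $M_\varepsilon=M*\rho_\varepsilon\to M$ almost everywhere, Fatou's lemma proves the first claim.

If $s_k(M)\ge\theta$, the determinant is at least $(\lambda\theta)^{2k}$. Apply Markov's inequality with $\lambda=k/\kappa$. q. e. d.

We now let the payoff itself change. For a single minimizing player, the trace estimate (2.4) below is familiar from the analysis of perturbation methods in online optimization [1]. With two players the cross derivative also enters, and Theorem 2.1 controls it.

**Theorem 2.3.** *Let $K_0,K_1$ be payoffs on compact $X\times Y$. Suppose that $K_1-K_0$ is $\alpha$-Lipschitz in $x$ and $\beta$-Lipschitz in $y$. Let $(x^0,y^0)$ and $(x^1,y^1)$ be their saddle points under the same perturbation $(u,v)$. Then*

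$$
E|x^1-x^0|\le\alpha\,\frac{w(X)}{\sigma}+\beta\kappa,\qquad
E|y^1-y^0|\le\beta\,\frac{w(Y)}{\tau}+\alpha\kappa .
$$

**Proof.** By symmetry it suffices to prove the first inequality. Passing to affine hulls, we may assume that $X$ and $Y$ have interior points.

We first reduce to smooth data. Choose full-dimensional polytopes $X_j\subset\operatorname{int}X$ and $Y_j\subset\operatorname{int}Y$ converging to $X$ and $Y$. For a polytope with facet inequalities $\ell_i\ge0$, put $H=\sum\ell_i\log\ell_i$. This function is continuous on the polytope and has positive definite Hessian inside it. Its derivative from any boundary point toward the interior is $-\infty$.

On $X_j\times Y_j$, mollify $K_0$ and $K_1$ with the same kernel, and add $\varepsilon_j(H_{X_j}(x)-H_{Y_j}(y))$ to both. Choose the kernels and $\varepsilon_j>0$ so that the uniform error tends to zero. The constants $\alpha,\beta$ are preserved, and the widths do not increase. Every limit of saddle points of the new games is a saddle point of the corresponding old game. By almost everywhere uniqueness and Fatou's lemma, it is enough to treat the new games.

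For these, put $D=K_1-K_0$ and $K_t=K_0+tD$ for $0\le t\le1$. The saddle point $(x^t,y^t)$ is unique and interior, and it solves

$$
\nabla_xK_t=u,\qquad-\nabla_yK_t=v .
$$

The Jacobian of this system has positive definite symmetric part. So the solution is smooth in $(t,u,v)$, and differentiation gives

$$
\frac{\partial x^t}{\partial t}=-\frac{\partial x^t}{\partial u}\nabla_xD+\frac{\partial x^t}{\partial v}\nabla_yD .
$$

The matrix $\partial x^t/\partial u$ is the Hessian of a convex function, so its operator norm is at most its trace. Integration by parts gives

$$
E\operatorname{tr}\frac{\partial x^t}{\partial u}=\sigma^{-2}E[(u-Eu)\cdot x^t]\le\frac{w(X)}{\sigma}. \tag{2.4}
$$

A cutoff justifies this step, since $x^t$ is bounded and the trace is nonnegative. Theorem 2.1 gives $E|\partial x^t/\partial v|\le\kappa$. Hence $E|\partial x^t/\partial t|\le\alpha w(X)/\sigma+\beta\kappa$, and we integrate over $t$. q. e. d.

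## 3. APPLICATION TO PROGRAMMING PROBLEMS

Now let $X$ and $Y$ be closed, convex and possibly unbounded. Let $\Omega$ be the interior of the set of $(u,v)$ for which (1.2) has a saddle point. We write $E[F;G]$ for the expectation of $F$ times the indicator of the event $G$.

**Theorem 3.1.** *The saddle point is unique almost everywhere in $\Omega$, and the weak derivative*

$$
M=\frac{\partial x}{\partial v}=-\Big(\frac{\partial y}{\partial u}\Big)^T
$$

*belongs to $L^2_{\rm loc}(\Omega)$. For all nonempty compact convex $X_0\subset X$ and $Y_0\subset Y$, and $(u,v)$ distributed as in (1.3),*

$$
E\big[\,|M|^2;\ (u,v)\in\Omega,\ x\in X_0,\ y\in Y_0\big]\le\frac{w(X_0)\,w(Y_0)}{\sigma\tau}.
$$

**Proof.** A saddle point that lies in a smaller product of convex sets is a saddle point of the restricted game.

A monotone correspondence is locally bounded on the interior of its domain [15, Chapter 12]. So near any point of $\Omega$, all saddle points lie in one compact product. There they agree almost everywhere with the unique solution of a compact game. Theorem 2.1 gives the first assertions.

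On the event in the inequality, $x$ agrees almost everywhere with the solution of the game on $X_0\times Y_0$. Two Sobolev functions have the same gradient almost everywhere on the set where they agree. Apply this in $v$ for almost every $u$, and use Theorem 2.1 again. q. e. d.

### 3.1 Linear Programming

Let $A$ be any $m\times n$ matrix of rank $m$, and consider

$$
\text{Min. }c\cdot x\quad\text{s.t. }Ax=b,\ x\ge0 .
$$

This is (1.2) with $K=-y\cdot Ax$, $X=R^n_+$, $Y=R^m$, $u=-c$ and $v=b$.

For almost every solvable $(c,b)$ there is a unique optimal basis matrix $B$, and it stays optimal nearby. Then $|M|=|B^{-1}|$. If $c$ and $b$ are independent normal vectors with covariances $\sigma^2I$ and $\tau^2I$, Theorem 3.1 gives

$$
E\big[\,|B^{-1}|^2;\ \text{solvable},\ \|x\|_1\le R,\ \|y\|_1\le\Lambda\big]\le
\frac{2R\Lambda\sqrt{\log(2n)\log(2m)}}{\sigma\tau}.
$$

With Euclidean bounds on $x$ and $y$ instead, the right side becomes $R\Lambda\sqrt{nm}/\sigma\tau$.

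No subdeterminant or condition number of $A$ appears. In contrast to the smoothed analysis of condition numbers in [8], the matrix is not perturbed.

### 3.2 Nonlinear Programming

Let $f,g_1,\dots,g_m$ be continuous convex functions on a compact convex set $X$, and consider

$$
\text{Min. }f(x)+c\cdot x\quad\text{s.t. }g(x)\le b,\ x\in X .
$$

Here $K=f+y\cdot g$, $Y=R^m_+$, $u=-c$ and $v=-b$. Let $\mathcal B$ be the open set of those $b$ for which $g(x)<b$ has a solution in $X$. By Slater's theorem, a saddle point exists for all $c$ and all $b\in\mathcal B$.

Theorem 3.1 shows that, for almost every $c$, the optimal solution belongs to $W^{1,2}_{\rm loc}(\mathcal B)$ as a function of $b$. The reciprocity relations

$$
\frac{\partial x_i}{\partial b_j}=-\frac{\partial y_j}{\partial c_i}
$$

hold between locally square integrable functions. For normal $c$ and $b$ as above,

$$
E\Big[\Big|\frac{\partial x}{\partial b}\Big|^2;\ b\in\mathcal B,\ \sum_jy_j\le\Lambda\Big]\le
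\frac{w(X)\,\Lambda\sqrt{2\log(m+1)}}{\sigma\tau}.
$$

Neither differentiability nor strict convexity of the data is needed.

## 4. CONSTRAINED GAMES

For a matrix game, $X$ and $Y$ are simplices. Whatever the matrix, Theorem 2.1 gives

$$
E|M|^2\le 2\sqrt{\log n\log m}\,/\sigma\tau .
$$

We now show that bilinear games on polytopes, the constrained games of Charnes [5], attain the bound (1.3) in the limit. By the scaling used in Theorem 2.1, we may take $u$ and $v$ standard normal.

**Theorem 4.1.**

*(a) Let $X,Y$ be polytopes, neither a point. Let $A$ satisfy $e\cdot Af\ne0$ for all edge vectors $e$ of $X$ and $f$ of $Y$. For $K=\varepsilon\,x\cdot Ay$, as $\varepsilon\downarrow0$,*

$$
E|M|^2\to w(X)w(Y),\qquad E|M|^p\to\infty\quad\text{for every }p>2 .
$$

*(b) For any compact convex $X,Y$, the supremum of $E|M|^2$ over all payoffs is $w(X)w(Y)$. If neither set is a point, the supremum of $E|M|^p$ is infinite for every $p>2$.*

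**Proof.** (a) For an edge $[x_0,x_0+e]$ of $X$, let $N_e\subset e^\perp$ be the relative interior of its normal cone. Let $\gamma_e$ be the standard normal measure of $N_e$ within $e^\perp$. The distributional Laplacian of $h_X$ is the sum over edges of $|e|$ times surface measure on $N_e$. Since $h_X=u\cdot\nabla h_X$, integration by parts gives the classical formula (see [16])

$$
w(X)=(2\pi)^{-1/2}\sum_e|e|\,\gamma_e . \tag{4.1}
$$

Fix also an edge $[y_0,y_0+f]$ of $Y$, and put $a=e\cdot Af$. For $\xi\in N_e$, $\eta\in N_f$ and $0<s,t<1$ set

$$
x=x_0+se,\qquad y=y_0+tf,\qquad u=\xi+\varepsilon Ay,\qquad v=\eta-\varepsilon A^Tx .
$$

Then $x$ maximizes $\xi\cdot x$ on $X$, and $y$ maximizes $\eta\cdot y$ on $Y$. Hence $(x,y)$ is a saddle point of (1.2).

We have $e\cdot u=\text{const}+\varepsilon at$ and $f\cdot v=\text{const}-\varepsilon as$. So the affine map $(\xi,\eta,s,t)\mapsto(u,v)$ is injective, with Jacobian of modulus $(\varepsilon a)^2/|e||f|$. Almost everywhere on its image $G_{ef}$, which is open,

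$$
M=-\frac{ef^T}{\varepsilon a}.
$$

If $\phi$ denotes the standard normal density on $R^{n+m}$, it follows that

$$
E[\,|M|^2;G_{ef}]=|e||f|\int\phi(u,v)\,d\xi\,d\eta\,ds\,dt .
$$

By Fatou's lemma, the lower limit of this quantity is at least $|e||f|\gamma_e\gamma_f/2\pi$.

The sets $G_{ef}$ overlap only in null sets, because the saddle point is almost everywhere unique. Summing over pairs of edges and using (4.1) gives $\liminf E|M|^2\ge w(X)w(Y)$. Theorem 2.1 gives the reverse inequality. On $G_{ef}$ the norm $|M|$ is a fixed positive multiple of $1/\varepsilon$, so the higher moments diverge.

(b) If either set is a point, both sides of (1.3) vanish. Otherwise choose polytopes $X_1\subset X$ and $Y_1\subset Y$ of nearly the same widths. Choose $A$ as in (a) for these polytopes, and put

$$
K=\varepsilon\,x\cdot Ay+L\operatorname{dist}(x,X_1)-L\operatorname{dist}(y,Y_1).
$$

A saddle point $(x,y)$ of the perturbed game on $X_1\times Y_1$ remains a saddle point on $X\times Y$ once $L$ exceeds $|u-\varepsilon Ay|$ and $|v+\varepsilon A^Tx|$. For large $L$, the two games therefore have the same $M$ on any prescribed ball. Let $L\to\infty$ and then apply (a). q. e. d.

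## 5. FURTHER EXTENSIONS

So far null sets of $v$ have been ignored. We now fix a generic $u$ and consider all $v$ at once. We write $\mathcal H^s$ for Hausdorff measure.

The points at which a monotone correspondence on $R^{n+m}$ has a value of dimension at least $k$ form a set of dimension at most $n+m-k$ [2, 22]. Projection gives the same bound for the exceptional vectors $u$. We show that $m$ can be replaced by $m/2$ when the $k$ dimensions lie in the direction of $x$.

For $n=k=1$ and $m\le2$, this is essentially the Morse–Sard theorem for differences of convex functions, stated by Landis and proved in [12]. Related results on flat pieces of convex surfaces are in [9, 13]. Our proof combines a variant of Minty's parametrization [11] with a density argument of the kind used by Bates [3].

**Lemma 5.1.** *Let $r\ge0$, $m\ge1$ and $d=r+m$. Let $Z\subset R^d$ be compact. Suppose that maps $p:Z\to R^r$ and $q:Z\to R^k$, and a bounded matrix function $P$, satisfy*

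$$
|p(z)-p(\bar z)|\le|z-\bar z|,\qquad
|q(z)-q(\bar z)-P(\bar z)(p(z)-p(\bar z))|\le C|z-\bar z|^2 \tag{5.1}
$$

*for all $z,\bar z\in Z$. Then the image of $u=(p,q)$ is $\mathcal H^{s}$-null, where $s=r+m/2$.*

**Proof.** Let $H$ be $s$-dimensional Hausdorff content. It is countably subadditive and has the same null sets as $\mathcal H^s$. For $z_0\in Z$ and $\delta\le1$, put $Z_\delta=Z\cap \bar B(z_0,\delta)$.

The set $p(Z_\delta)$ is covered by $O(\delta^{-r})$ sets of diameter $\delta^2$. By (5.1), the part of $u(Z_\delta)$ above each of them has diameter $O(\delta^2)$. Hence, uniformly in $z_0$,

$$
H(u(Z_\delta))=O(\delta^{2s-r})=O(\delta^d).
$$

So $u$ maps Lebesgue null subsets of $Z$ to $H$-null sets. By Vitali's covering theorem, it now suffices to prove that

$$
H(u(Z_\delta))=o(\delta^d)\quad\text{for almost every }z_0\in Z. \tag{5.2}
$$

Extend $p$ to a Lipschitz map on $R^d$. We may assume that $z_0$ is a density point of $Z$ at which $p$ has a derivative $L$.

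If $\operatorname{rank}L<r$, then $p(Z_\delta)$ lies within $o(\delta)$ of a hyperplane. The covering above then needs only $o(\delta^{-r})$ sets, and (5.2) follows.

Suppose that $\operatorname{rank}L=r$. By density, every point of $\bar B(z_0,\delta)$ is within $o(\delta)$ of $Z$, uniformly. For $z,z'\in Z_{2\delta}$, apply (5.1) to the pairs $(z',z)$, $(z_0,z)$ and $(z',z_0)$. This gives

$$
(P(z)-P(z_0))\,(p(z')-p(z_0))=O(\delta^2).
$$

Since $L$ is onto, we can choose $r$ points $z'$ for which the vectors $(p(z')-p(z_0))/\delta$ tend to a basis of $R^r$. Therefore

$$
P(z)-P(z_0)=O(\delta)\quad\text{on }Z_{2\delta}. \tag{5.3}
$$

Fix an integer $N$. Let $z,z'\in Z_\delta$ satisfy $|p(z')-p(z)|\le\delta^2/N$. Then $L(z'-z)=o(\delta)$. Choose a chain $z=z^0,\dots,z^N=z'$ in $Z_{2\delta}$, within $o(\delta)$ of equally spaced points of the segment $[z,z']$. For small $\delta$, each step has length at most $3\delta/N$ and changes $p$ by $o(\delta)$. Summing (5.1) along the chain gives

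$$
q(z')-q(z)=P(z_0)(p(z')-p(z))+\sum_{j<N}(P(z^j)-P(z_0))(p(z^{j+1})-p(z^j))+\mathcal R,
$$

with $|\mathcal R|\le9C\delta^2/N$. By (5.3), the middle sum is $o(\delta^2)$, uniformly in $z$ and $z'$. So for small $\delta$,

$$
|u(z')-u(z)|\le C_1\delta^2/N,
$$

where $C_1$ does not depend on $N$.

Cover $p(Z_\delta)$ by $O((N/\delta)^r)$ sets of diameter $\delta^2/N$. For small $\delta$ we obtain

$$
H(u(Z_\delta))\le C_2(N/\delta)^r(\delta^2/N)^s=C_2N^{-m/2}\delta^d,
$$

with $C_2$ independent of $N$. Since $N$ is arbitrary, (5.2) follows. q. e. d.

**Theorem 5.1.** *Let $T$ be a monotone correspondence on $R^n\times R^m$, with $m\ge1$, and let $1\le k\le n$. Let $S_k$ be the set of $u$ such that, for some $v$ and $y$, the set $\{x:(x,y)\in T(u,v)\}$ has affine dimension at least $k$. Then*

$$
\mathcal H^{\,n-k+m/2}(S_k)=0 .
$$

*In particular, take any payoff on closed convex $X\times Y$. For almost every $u$, the set of optimal $x$ in (1.2) has dimension less than $m/2$ at every $v$ for which a saddle point exists.*

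**Proof.** Extend $T$ to a maximal monotone correspondence. Its graph is then closed and its values are convex [15, Chapter 12].

A convex set of dimension at least $k$ has a projection with nonempty interior on some $k$ coordinates. That projection contains points $c+\rho e_i$ for $0\le i\le k$, where $c$ and $\rho>0$ are rational, $e_0=0$, and $e_1,\dots,e_k$ are the unit vectors. There are countably many choices. So we may fix the coordinates, say the last $k$, together with $c$, $\rho$ and an integer bound $R$.

Write $u=(p,q)$ with $p\in R^{n-k}$ and $q\in R^k$. Let $W$ be the compact set of tuples $(u,v,y,\xi_0,\dots,\xi_k)$ of norm at most $R$ such that

$$
((\xi_i,\ c+\rho e_i),\ y)\in T(u,v),\qquad i=0,\dots,k .
$$

It suffices to treat the vectors $u$ that occur in $W$.

Take two tuples, the second marked with bars, and let $\Delta$ denote the first minus the second. Inequality (1.4), applied to their $i$-th points, gives

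$$
\mu_i:=\Delta\xi_i\cdot\Delta p+\Delta y\cdot\Delta v\ge0 .
$$

Applied to point $i$ of either tuple and point $0$ of the other, it gives

$$
-\mu_i\le\rho\,\Delta q_i+(\bar\xi_i-\bar\xi_0)\cdot\Delta p\le\mu_0,\qquad i=1,\dots,k. \tag{5.4}
$$

Define

$$
z=\Big(p+\sum_{i=0}^k\xi_i,\ \ v+(k+1)y\Big)\in R^{n-k+m}.
$$

Then

$$
\Delta z\cdot(\Delta p,\Delta v)=|\Delta p|^2+|\Delta v|^2+\sum_i\mu_i .
$$

Hence $|(\Delta p,\Delta v)|\le|\Delta z|$ and $\sum\mu_i\le|\Delta z|^2$. With (5.4), this shows that $z$ determines $u$.

Let $Z$ be the compact set of values of $z$, and select one tuple above each of its points. Let $P(z)$ have rows $-(\xi_i-\xi_0)/\rho$. Then (5.1) holds, and Lemma 5.1 applies with $r=n-k$.

For the last assertion, recall that the set of saddle points is a product, and take $k=\lceil m/2\rceil$. If $k\le n$, then $n-k+m/2\le n$, so $S_k$ is Lebesgue null. If $k>n$, then $n<m/2$ and there is nothing to prove. q. e. d.

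The theorem also applies to $T=\partial_xK\times\partial_y(-K)$ for a finite convex-concave function $K$. Section 5 of [21] takes the points of nondifferentiability of $K$ to be countable, which already fails for $K=|x|$. For $n=m=1$, Theorem 5.1 supplies a substitute. The values of $x$ at which some $K(\cdot,y)$ has a corner form an $\mathcal H^{1/2}$-null set.

**Theorem 5.2.** *Let $m\ge1$ and $1\le k\le n$, and form $S_k$ from the saddle points of (1.2).*

*(a) If $m\le2k$, there are compact games for which the dimension of $S_k$ is arbitrarily close to $n-k+m/2$.*

*(b) If $m>2k$, there is a compact game for which $S_k$ has interior points.*

**Proof.** Let $\pi$ be a bijection from $\{0,\dots,2^k-1\}^m$ onto $\{0,\dots,2^m-1\}^k$, and let $0<\lambda<2^{-k}$. For each sequence $(a_j)$ in the first set, put

$$
c=\sum_{j\ge1}\lambda^ja_j,\qquad\psi(c)=\sum_{j\ge1}\lambda^{2j}\pi(a_j).
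$$

The points $c$ form a compact set $\Gamma\subset[0,1]^m$. If two sequences first differ at place $j$, then

$$
|c-\bar c|\ge\lambda^j\,\frac{1-2^k\lambda}{1-\lambda},\qquad|\psi(c)-\psi(\bar c)|=O(\lambda^{2j}).
$$

So $\psi$ is well defined, and $|\psi(c)-\psi(\bar c)|=O(|c-\bar c|^2)$. By Whitney's extension theorem [19, Chapter VI], $\psi$ extends to a map $\Psi:R^m\to R^k$ whose derivative is Lipschitz and vanishes on $\Gamma$.

Let $X$ be the unit ball of $R^k\subset R^n$, let $Y=[0,1]^m$, and put

$$
K(x,y)=x\cdot\Psi(y)-L|y|^2 .
$$

For large $L$ this is concave in $y$ for every $x\in X$. Take $c\in\Gamma$, $v=2Lc$, and any $u$ whose projection on $R^k$ is $\psi(c)$. Then (1.2) equals

$$
x\cdot(\Psi(y)-\Psi(c))-L|y-c|^2+\text{const}.
$$

Every pair $(x,c)$ with $x\in X$ is a saddle point. Thus $S_k\supset\psi(\Gamma)\times R^{n-k}$.

If $m\le2k$, then $\lambda^2<2^{-m}$. So $\psi(\Gamma)$ is a self-similar set with $2^{mk}$ disjoint pieces of ratio $\lambda^2$. Its dimension is $mk\log2/(2\log(1/\lambda))$, which tends to $m/2$ as $\lambda\uparrow2^{-k}$.

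If $m>2k$, take $\lambda=2^{-m/2}$. Then $\psi(\Gamma)=[0,1]^k$. q. e. d.

Finally we combine Theorems 2.1 and 5.1 to obtain a result on parametric programming in which only the costs are random.

**Theorem 5.3.** *Let $K$ be a payoff on compact $X\times Y$, and fix a line $v(t)=v_0+t\,d$. For almost every $u$, the optimal $x(t)=x(u,v(t))$ is unique for every $t$ and is locally absolutely continuous in $t$. If $u$ is normal with covariance $\sigma^2I$, then*

$$
E\int_{-\infty}^{\infty}|\dot x(t)|^2\,dt\le\frac{w(X)}{\sigma}\Big(\max_{y\in Y}d\cdot y-\min_{y\in Y}d\cdot y\Big).
$$

*In particular, almost every solution path is Hölder continuous with exponent $1/2$.*

**Proof.** The correspondence $(u,t)\mapsto(x,\,d\cdot y)$ is monotone and has product values. Theorem 5.1 with $m=k=1$ gives uniqueness for all $t$, for every $u$ outside an $\mathcal H^{n-1/2}$-null set. For such $u$ the path is bounded and has closed graph, so it is continuous.

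Let $\ell$ be the length of the interval $d\cdot Y$. Its Gaussian width is $\ell/\sqrt{2\pi}$. The proof of Theorem 2.1 used only that $V$ is Lipschitz and convex-concave, with $\nabla_uV\in X$ and $-\nabla_vV\in Y$ almost everywhere. It therefore applies to $V(u,v(t))$, with $d\cdot Y$ in place of $Y$.

Take $t$ normal with mean $0$ and variance $\tau^2$. After multiplication by $\sqrt{2\pi}\,\tau$, the bound for the weak derivative reads

$$
E\int|\dot x(t)|^2e^{-t^2/2\tau^2}\,dt\le\frac{w(X)\,\ell}{\sigma}.
$$

Let $\tau\to\infty$. A continuous function of one variable with a square integrable weak derivative is locally absolutely continuous. The Cauchy–Schwarz inequality gives the Hölder estimate. q. e. d.
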